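\documentclass[a4paper,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{E_{\mathrm{x}}}
\newcommand{\Ep}{E'_{\mathrm{x}}}
\newcommand{\Eh}{\overline{E}'_{\mathrm{x}}}
\newcommand{\Emc}{E_{J,\mathrm{ex}}^{\mathrm{mc}}}
\newcommand{\Esc}{E_{J,\mathrm{ex}}^{\mathrm{sc}}}

\begin{document}
\title{Two-Class Joint Source-Channel Coding:\\
A Short Proof of the Expurgated Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
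\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the two-class
i.i.d.\ expurgated exponent of Moeini and Guill\'en i F\`abregas for
memoryless sources and channels with finite alphabets. Codewords are
selected one at a time by two applications of Markov's inequality, and
the concave hull in the exponent comes from bounding a minimum by a
geometric mean. The proof uses no types and gives a bound at every
blocklength. We also give an example, with positive zero-error
capacity, in which the two-class exponent strictly exceeds the optimal
single-class exponent.
\end{abstract}

\section{Introduction}
We consider sending a discrete memoryless source over a discrete
memoryless channel with a joint source-channel code. Gallager
\cite[Prob.~5.16]{gallager} obtained a random-coding exponent for this
problem with one codeword distribution for all messages. Csisz\'ar
\cite{csiszar80} let the distribution vary with the source type, which
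can give a strictly better exponent \cite{zhong}. Tauste Campo et al.\
\cite{tauste} then reached Csisz\'ar's exponent with two classes of
messages, separated by a probability threshold.

Expurgation is more delicate here than in channel coding, because a
message with a bad codeword cannot simply be deleted. Csisz\'ar
\cite{csiszar82} derived two expurgated exponents from a packing lemma.
Scarlett et al.\ \cite{scarlett} recovered both by duplicating the
source type classes and expurgating each separately. Moeini and
Guill\'en i F\`abregas used that method to attain the second exponent
with two classes \cite{moeini25}. In \cite{moeini26} they established a
two-class exponent for i.i.d.\ codeword distributions, and deduced that
its optimal value is at least the optimal single-class exponent.

The proof in \cite{moeini26}, the only one we know of, has four stages.
It invokes the expurgation lemma of \cite{scarlett}, analyzes a
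type-dependent decoder, converts sums over types into class source
functions by an inequality from \cite{moeini25}, and optimizes the
threshold using \cite[Lemma~1]{tauste}.

In this work, we prove the same theorem without any of these stages. We
sort the messages and choose their codewords in turn, accepting a
candidate if it is far from the earlier codewords and, on average, far
from a fresh random one. Each message joins the class that offers it
the smaller bound. The argument needs only the Bhattacharyya bound,
Markov's inequality and $\min\{a,b\}\le a^\lambda b^{1-\lambda}$. A
separate example shows that the two optimal exponents can differ, a
question left open in \cite{moeini26}.

Several ingredients are borrowed. Applying Markov's inequality to a
fractional moment is Gallager's idea \cite[Sec.~5.7]{gallager}.
Sequential selection goes back to Gilbert \cite{gilbert}. The closest
constructions we know are the random Gilbert-Varshamov codes of
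Somekh-Baruch et al.\ \cite{rgv}, which impose a minimum distance on
constant-composition or cost-constrained codewords, and their
source-channel extension \cite{rgvjscc}. The tilted source distribution
is classical \cite{campbell}, and the rule of choosing the better class
is applied to source types in \cite{moeini25}. Our contribution is the
pair of weighted tests and the message ordering behind
Lemma~\ref{lem}. Section~\ref{sec-proofs} contains the proofs.

\section{Preliminaries}\label{sec-prelim}
The alphabets $\V,\mathcal{X},\mathcal{Y}$ are finite. A message
$\bv\in\V^k$ has probability $P^k(\bv)=\prod_i P_V(v_i)$; removing
unused letters, we assume $P_V>0$. Its codeword
$\bx_{\bv}\in\mathcal{X}^n$ is sent through the channel
$W^n(\by|\bx)=\prod_i W(y_i|x_i)$. We write $p_e$ for the average error
probability under maximum a posteriori (MAP) decoding. For a fixed
ratio $t=k/n$, an exponent $E$ is \emph{achievable} if some sequence of
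codes has $\liminf_{n\to\infty}-\frac1n\log p_e\ge E$.

Let $d_B(x,\bar x)\triangleq-\log\sum_y\sqrt{W(y|x)W(y|\bar x)}$. For a
finite set $\Q$ of input distributions, $Q\in\Q$ and $\rho\ge1$, put
\begin{align}
\Ep(Q,\Q,\rho)&\triangleq\min_{\tilde Q\in\Q}
 -\rho\log\sum_{x,\bar x}Q(x)\tilde Q(\bar x)
 e^{-\frac{d_B(x,\bar x)}{\rho}},\label{eq-Ep}\\
E_s(\rho)&\triangleq(1+\rho)\log\sum_v P_V(v)^{\frac1{1+\rho}}.
\end{align}
The choice $\tilde Q=Q$ shows that \eqref{eq-Ep} is finite. The
Bhattacharyya coefficient
\begin{align}
Z(\bx,\bar\bx)\triangleq\sum_{\by}\sqrt{W^n(\by|\bx)W^n(\by|\bar\bx)}
\end{align}
equals $\prod_i e^{-d_B(x_i,\bar x_i)}$. Hence, for independent
$\bX\sim Q^n$ and $\bar\bX\sim\tilde Q^n$ with $Q,\tilde Q\in\Q$,
\begin{align}\label{eq-moment}
\mathbb{E}\big[Z(\bX,\bar\bX)^{1/\rho}\big]
 \le e^{-n\Ep(Q,\Q,\rho)/\rho}.
\end{align}

Let $\A_1,\dots,\A_m$ partition $\V^k$ into classes, possibly empty,
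with distributions $Q_1,\dots,Q_m$, possibly equal. An \emph{expurgated
ensemble} visits the messages in a fixed order. For $\bv\in\A_c$, it
draws independent candidates from $Q_c^n$ until one passes a test. The
test may depend on the earlier codewords, but must reject with
probability at most $1/2$. Every resulting codebook is thus a possible
outcome of ordinary class-wise i.i.d.\ coding.

Our bounds on $p_e$ hold for \emph{every} codebook that the ensemble
can produce. For given $k$ and $n$ there are finitely many codebooks,
so any nonempty family of ensembles has a \emph{best} member, one whose
largest $p_e$ is smallest.

\section{Achievable Expurgated Error Exponents}
We begin with a bound for any partition. Its free parameter $\mu$ can
be read as the share of the input space reserved for each message.

\begin{lemma}\label{lem}
Let the classes $\A_1,\dots,\A_m$ have distributions
$Q_1,\dots,Q_m\in\Q$. Fix $\rho_1,\dots,\rho_m\ge1$ and a probability
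distribution $\mu>0$ on $\V^k$, and set
\begin{align}\label{eq-eps}
\eps_c(\bv)\triangleq\Big(\frac{16m}{\mu(\bv)}\Big)^{\rho_c}
 e^{-n\Ep(Q_c,\Q,\rho_c)}.
\end{align}
Then some expurgated ensemble satisfies
\begin{align}\label{eq-lem}
p_e\le\sum_{c=1}^m\sum_{\bv\in\A_c}P^k(\bv)\,\eps_c(\bv).
\end{align}
\end{lemma}

Write $\Ep(\Q,\rho)\triangleq\max_{Q\in\Q}\Ep(Q,\Q,\rho)$. Its concave
hull on $[1,\infty)$ is, as in \cite{moeini26} (see
\cite[Cor.~17.1.5]{rockafellar}),
\begin{align}\label{eq-hull}
\Eh(\Q,\rho)\triangleq\sup\big\{\lambda\Ep(\Q,\rho_1)
 +(1-\lambda)\Ep(\Q,\rho_2)\big\},
\end{align}
the supremum being over $1\le\rho_1\le\rho_2$ and $\lambda\in[0,1]$
with $\lambda\rho_1+(1-\lambda)\rho_2=\rho$. The main result is
\cite[Theorem~1]{moeini26}, in the following finite-length form.

\begin{theorem}\label{thm-two}
Let $\Q=\{Q,Q'\}$ be any pair of input distributions. For all $k$ and
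$n$, there are a threshold $\gamma\in[0,1]$, distributions
$Q_1,Q_2\in\Q$ for the classes
\begin{align}\label{eq-part}
\A_1=\{\bv:P^k(\bv)\le\gamma^k\},\qquad \A_2=\V^k\setminus\A_1,
\end{align}
and an expurgated ensemble such that
\begin{align}\label{eq-finite}
p_e\le 32^{\rho}\,e^{-n\Eh(\Q,\rho)+kE_s(\rho)}
 \quad\text{for all }\rho\ge1.
\end{align}
Consequently, two-class coding achieves the exponent
\begin{align}\label{eq-Emc}
\Emc(\Q,t)\triangleq\sup_{\rho\ge1}\big\{\Eh(\Q,\rho)-tE_s(\rho)\big\}.
\end{align}
\end{theorem}

Here $\gamma$ may vary with $n$. Remark~\ref{rem} shows that the
argument also covers the fixed thresholds used in \cite{moeini26}.
Taking the best ensemble over all pairs at each blocklength achieves
\begin{align}
\Emc(t)\triangleq\sup_{Q,Q'}\Emc(\{Q,Q'\},t).
\end{align}

\section{Comparison with Single-Class Coding}
Gallager's expurgated function is
$\Ex(Q,\rho)\triangleq\Ep(Q,\{Q\},\rho)$, and we put
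$\Ex(\rho)\triangleq\max_Q\Ex(Q,\rho)$. The other two theorems of
\cite{moeini26} now follow directly. The first is the dual form of
Csisz\'ar's single-class exponent \cite{csiszar82},
\cite[Cor.~4]{moeini25}.

\begin{theorem}\label{thm-single}
Expurgated i.i.d.\ ensembles with one class achieve
\begin{align}\label{eq-Esc}
\Esc(t)\triangleq\sup_{\rho\ge1}\big\{\Ex(\rho)-tE_s(\rho)\big\}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm-compare}
For every source, channel and ratio $t$ as in
Section~\ref{sec-prelim}, we have $\Emc(t)\ge\Esc(t)$.
\end{theorem}

\subsection{Numerical Example}
The two optimal exponents agreed in all the cases examined in
\cite{moeini26}. The following example, which the proofs do not use,
separates them. All exponents in it are given in bits.

Let $P_V=(\frac1{513},\frac{512}{513})$ and $t=32$. The channel consists
of two parts with disjoint inputs and disjoint outputs: an erasure
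channel with $2^{32}$ inputs and erasure probability $2^{-32}$, and a
noiseless channel with $2^{16}$ inputs. Let $Q_1$ and $Q_2$ be uniform
on the respective input sets, and let $\Q=\{Q_1,Q_2\}$.

Since $d_B=\infty$ between the two parts, the minimum in \eqref{eq-Ep}
is attained at $\tilde Q=Q$. Thus $\Ep(Q_1,\Q,1)\ge31$ and
$\Ep(Q_2,\Q,\rho)=16\rho$. Taking $\rho_1=1$ and $\rho_2\to\infty$ in
\eqref{eq-hull} gives $\Eh(\Q,2)\ge31+16$. As
$E_s(2)=\log_2\frac{27}{19}<0.507$,
\begin{align}
\Emc(32)\ge47-32E_s(2)>30.7.
\end{align}

Now let $Q$ be any distribution, with mass $\alpha$ on the erasure
part. For $\tilde Q=Q$, the sum in \eqref{eq-Ep} is at least
\begin{align*}
\alpha^2\,2^{-32/\rho}+(1-\alpha)^2\,2^{-16}
 \ge\tfrac12\min\{2^{-32/\rho},2^{-16}\},
\end{align*}
so $\Ex(\rho)\le\rho+\max\{32,16\rho\}$. For $1\le\rho\le2$ we have
$E_s(\rho)\ge E_s(1)>0.12$, and the objective in \eqref{eq-Esc} is at
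most $34-3.84=30.16$. For $\rho\ge2$, Jensen's inequality with
$q=(\frac17,\frac67)$ gives
\begin{align*}
E_s(\rho)\ge\rho H(q)-D(q\|P_V)\ge0.59\rho-0.7,
\end{align*}
and the objective is at most $17\rho-32(0.59\rho-0.7)\le22.4$. Hence
\begin{align}
\Esc(32)<30.2<30.7<\Emc(32).
\end{align}
This channel has positive zero-error capacity. Its alphabets are large
so that the estimates can be checked by hand.

\section{Proofs}\label{sec-proofs}

\subsection{Proof of Lemma \ref{lem}}
For $\bv\in\A_c$, write $\eps_{\bv}\triangleq\eps_c(\bv)$ and
\begin{align}
f_{\bv}(\bx,\bar\bx)&\triangleq
 \big(Z(\bx,\bar\bx)/\eps_{\bv}\big)^{1/\rho_c},\\
g_{\bv}(\bx)&\triangleq\sum_{d=1}^m\sum_{\bar\bx}
 Q_d^n(\bar\bx)\,f_{\bv}(\bx,\bar\bx).
\end{align}
Visit the messages in nondecreasing order of
$\sqrt{P^k(\bv)}\,\eps_{\bv}$, and write $\bw\prec\bv$ if $\bw$ is
visited before $\bv$. Accept a candidate $\bX\sim Q_c^n$ as the
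codeword of $\bv\in\A_c$ if
\begin{align}\label{eq-tests}
g_{\bv}(\bX)\le\frac{\mu(\bv)}4
\qquad\text{and}\qquad
\sum_{\bw\prec\bv}f_{\bw}(\bx_{\bw},\bX)\le1.
\end{align}

By \eqref{eq-moment} and \eqref{eq-eps}, $g_{\bv}(\bX)$ has mean at
most $\mu(\bv)/16$. Given the earlier codewords, the sum in the second
test has mean at most $\sum_{\bw\prec\bv}g_{\bw}(\bx_{\bw})\le1/4$,
because each $\bx_{\bw}$ passed its own first test. By Markov's
inequality each test fails with probability at most $1/4$, so this is
an expurgated ensemble.

Fix any codebook it produces. Every term in the second test is at most
$1$, and therefore does not increase when raised to a power at least
$1$. Thus, for every $\bv$,
\begin{align}\label{eq-pack}
\sum_{\bw\prec\bv}\frac{Z(\bx_{\bw},\bx_{\bv})}{\eps_{\bw}}\le1.
\end{align}
Given $\by$, the MAP decoder outputs a message $\hat\bv$ maximizing
$b_{\bv}\triangleq P^k(\bv)W^n(\by|\bx_{\bv})$. The contribution of
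$\by$ to $p_e$ is
\begin{align*}
\sum_{\bv\ne\hat\bv}b_{\bv}
 \le\sum_{\bv\ne\hat\bv}\sqrt{b_{\bv}b_{\hat\bv}}
 \le\sum_{\bv}\sum_{\bw\prec\bv}\sqrt{b_{\bv}b_{\bw}}.
\end{align*}
We sum over $\by$ and then use the ordering, which gives
$\sqrt{P^k(\bw)}\le\sqrt{P^k(\bv)}\,\eps_{\bv}/\eps_{\bw}$ for
$\bw\prec\bv$:
\begin{align}
p_e&\le\sum_{\bv}\sum_{\bw\prec\bv}
 \sqrt{P^k(\bv)P^k(\bw)}\,Z(\bx_{\bw},\bx_{\bv})\\
&\le\sum_{\bv}P^k(\bv)\,\eps_{\bv}
 \sum_{\bw\prec\bv}\frac{Z(\bx_{\bw},\bx_{\bv})}{\eps_{\bw}}.
\end{align}
Together with \eqref{eq-pack}, this proves \eqref{eq-lem}.
\hfill$\square$

\subsection{Proof of Theorem \ref{thm-two}}
Fix $1\le\rho_1\le\rho_2$ and $\lambda\in[0,1]$, and put
$\rho=\lambda\rho_1+(1-\lambda)\rho_2$. Let $Q_c\in\Q$ attain
$a_c\triangleq\Ep(\Q,\rho_c)$. Take $\mu(\bv)$ proportional to
$P^k(\bv)^{1/(1+\rho)}$, so that
\begin{align}\label{eq-tilt}
P^k(\bv)\,\mu(\bv)^{-\rho}=e^{kE_s(\rho)}\mu(\bv).
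\end{align}
With $m=2$, we have $\eps_c(\bv)=(32/\mu(\bv))^{\rho_c}e^{-na_c}$. Put
$\bv$ in $\A_1$ if $\eps_1(\bv)\le\eps_2(\bv)$, and in $\A_2$
otherwise. The ratio $\eps_1(\bv)/\eps_2(\bv)$ is a nondecreasing
function of $P^k(\bv)$, so this partition has the form
\eqref{eq-part}. Lemma~\ref{lem} and \eqref{eq-tilt} give
\begin{align}
p_e&\le\sum_{\bv}P^k(\bv)\min\{\eps_1(\bv),\eps_2(\bv)\}\\
&\le\sum_{\bv}P^k(\bv)\,\eps_1(\bv)^{\lambda}\eps_2(\bv)^{1-\lambda}\\
&=32^{\rho}\,e^{-n[\lambda a_1+(1-\lambda)a_2]+kE_s(\rho)}.
 \label{eq-gm}
\end{align}
The best of these ensembles satisfies \eqref{eq-gm} for all
$(\rho_1,\rho_2,\lambda)$ at once, which by \eqref{eq-hull} is
\eqref{eq-finite}. Letting $n\to\infty$ for each fixed $\rho$ and then
taking the supremum over $\rho$ yields \eqref{eq-Emc}.
\hfill$\square$

\begin{remark}\label{rem}
To make $\gamma$ independent of $n$, choose the class by comparing
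$\mu(\bv)^{-\rho_c}e^{-na_c}$ instead of $\eps_c(\bv)$. The same
computation gives \eqref{eq-gm} with $32^{\rho_2}$ in place of
$32^\rho$. The threshold is then $\gamma=1$ if $\rho_1=\rho_2$, and
otherwise $\gamma=\min\{1,\gamma_0\}$, where
\begin{align*}
\log\gamma_0=E_s(\rho)-\frac{(1+\rho)(a_2-a_1)}{t(\rho_2-\rho_1)}.
\end{align*}
This is the threshold that \cite{moeini26} uses for the same
parameters. A fixed threshold therefore achieves any given exponent
below \eqref{eq-Emc}, and achieves \eqref{eq-Emc} itself when the
suprema defining it are attained.
\end{remark}

\subsection{Proof of Theorem \ref{thm-single}}
Apply Lemma~\ref{lem} with $m=1$, with $\Q=\{Q\}$ for a $Q$ attaining
$\Ex(\rho)$, and with $\mu$ as in \eqref{eq-tilt}. This gives
$p_e\le16^\rho e^{-n\Ex(\rho)+kE_s(\rho)}$. The best of these ensembles
satisfies this bound for every $\rho\ge1$, and so achieves
\eqref{eq-Esc}. \hfill$\square$

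\subsection{Proof of Theorem \ref{thm-compare}}
As in \cite{moeini26}, take $Q'=Q$. Setting $\rho_1=\rho_2=\rho$ in
\eqref{eq-hull} shows that $\Eh(\{Q\},\rho)\ge\Ex(Q,\rho)$. Hence
$\Emc(t)\ge\Ex(Q,\rho)-tE_s(\rho)$ for all $Q$ and all $\rho\ge1$, and
the supremum of the right-hand side is $\Esc(t)$. \hfill$\square$

\end{document}
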